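# Saddle Escape in Wasserstein Space: Optimal Complexity with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle escape guarantees for perturbed Wasserstein gradient flow and Wasserstein Saddle-Free Newton concern exact measure-valued dynamics. They also assume that the gradient norm dominates the multiplication part of the Hessian. We drop this assumption and determine the oracle complexity of the problem for particle algorithms. Suppose that both Hessian components are pointwise bounded by $C$ and $L$-Lipschitz, and that the initial objective gap is at most $\Delta$. Set
$$\mathcal T=\Delta\left(\frac{CL^2}{\delta^4}+\Big(\frac C\delta\Big)^{1/4}\frac{L^{1/2}}{\varepsilon^{3/2}}\right).$$
For $\delta\le C$ and in every dimension, cubic Newton on $\lceil 2C/\delta\rceil$ particles needs $O(1+\mathcal T)$ rounds to reach gradient norm at most $\varepsilon$ and curvature at least $-\delta$, including along directions that split mass. In high dimension, for small $\delta/C$ and $L^2\Delta\ge C^3$, every randomized particle algorithm needs $\Omega(\mathcal T)$ rounds, even with exponentially many particles and free reweighting. At $\varepsilon=\delta^2$ the complexity is therefore $\Theta(\delta^{-4})$, against $\Theta(\delta^{-3})$ in Euclidean space. In high dimension the number of particles is also optimal up to a constant. Finally, for $\varepsilon\le\delta^2$ and algorithms confined to a ball of dimension-independent radius, a high-dimensional lower bound $\tilde\Omega(\delta^{-4})$ already holds for pair energies whose potential and kernel are bounded in $C^3$.

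## 1. Introduction

We consider the problem
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}F(\mu),$$
where $F$ is smooth and bounded below, but need not be convex along transport curves. We ask how many rounds of derivative evaluations it takes to find an approximate second-order stationary point.

### 1.1. Saddle escape on Wasserstein space

Mean-field training and kernel discrepancy minimization lead to objectives with saddle points. For some learning models the landscape is benign, so that excluding saddles is a route to global optimality [8].

The Wasserstein Hessian is a sum $\mathrm H_\mu=\mathrm M_\mu+\mathrm K_\mu$ of a multiplication operator and an integral operator. Yamamoto, Kim and Suzuki [14] reach gradient norm $\varepsilon$ and $\mathrm K_\mu\succeq-\delta$ in $\tilde O(\varepsilon^{-2}+\delta^{-4})$ perturbed gradient steps. Lascu and Suzuki [9] lower the second term to $\delta^{-3}$ with Wasserstein Saddle-Free Newton, and a revised version [10] obtains $\tilde O(\varepsilon^{-3/2}+\delta^{-3})$ in total. Up to logarithms, this is the rate of cubic regularization in Euclidean space [12], where it is optimal [1, 4, 6].

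### 1.2. From conditional guarantees to optimal complexity

All three Wasserstein guarantees assume that
$$\|\mathrm M_\mu\|_{\rm op}\le R_F\,\|\nabla_\mu F(\mu,\cdot)\|_{L^2_\mu},\tag{1}$$
at least at the small-gradient measures of a sublevel set. This removes one of the two Hessian components near critical points. It fails even for $F(\mu)=\int|x|^2d\mu$.

These guarantees also count exact steps on measures. Kawata, Nitanda and Suzuki [7] show that particles track the perturbed flow, under conditions on the curvature along the trajectory and for prescribed perturbation times. For pair energies, the trust-region method of [13] has an $O(\varepsilon^{-2})$ first-order guarantee. The following question remains.

> *Under smoothness alone, how many particles and how many rounds does saddle escape in Wasserstein space require? Is the Euclidean rate attainable?*

We show that the Euclidean rate is not attainable. The problem is exactly as hard as a Euclidean problem whose objective gap is larger by a factor $C/\delta$ and whose gradient tolerance is larger by a factor $(C/\delta)^{1/2}$.

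### 1.3. Technical challenges

A particle system cannot split its atoms, so it sees only some of the descent directions. The missing ones are governed by the matrix that defines $\mathrm M_\mu$, called the splitting matrix by Liu, Wu and Wang [11]. With $N$ equal weights, this matrix is within $C/N$ of a diagonal block of the particle Hessian. Stationarity can therefore be certified at the final configuration, without tracking any mean-field trajectory. A similar $1/N$ self-interaction error appears in the discrete Euler–Lagrange estimate of [3].

The main difficulty is the lower bound. Euclidean instances embed through $F(\mu)=f(\int x\,d\mu)$, but this yields only $\delta^{-3}$. To lose another factor $1/\delta$, the hard work must fall on a mass of order $\delta$. An algorithm may delete that mass, copy it or reweight it, so slow trajectories prove nothing. We need objectives for which *every* stationary measure contains a light group of particles that has solved a long Euclidean problem.

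Bounded potentials add a further obstruction, since no particle can then descend by more than a constant in a fixed mean field. We force every stationary measure to contain about $1/\delta$ distinct groups and make these groups work in sequence.

We use the chain and random rotation method of Carmon, Duchi, Hinder and Sidford [4]. Chains with negative curvature were introduced in [1], and Euclidean lower bounds for parallel rounds are studied in [15]. The new ingredients are the two mean-field constructions just described.

### 1.4. Contributions

We work with Hessian components that are pointwise bounded and Lipschitz (Definition 2.1).

- **A finite-particle guarantee without (1).** Cubic Newton on $\lceil2C/\delta\rceil$ particles reaches second-order stationarity in $O(1+\mathcal T)$ rounds (Theorem 4.1). When $d\ge C/\delta$, at least $C/\delta$ atoms can be necessary (Proposition 4.2).
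- **A matching lower bound.** In high dimension, for small $\delta/C$ and $L^2\Delta\ge C^3$, every randomized particle algorithm needs $\Omega(\mathcal T)$ rounds, even on linearly convex objectives (Theorem 4.3). The bounds match in all five parameters, with no logarithmic loss.
- **Hardness for bounded interactions.** For $\varepsilon\le\delta^2$ and algorithms confined to a fixed ball, pair energies bounded in $C^3$ require $\tilde\Omega(\delta^{-4})$ rounds in high dimension (Theorem 4.5).

## 2. Wasserstein geometry and the oracle model

### 2.1. Notation and regularity

We write $|\cdot|$ for Euclidean norms and for operator norms of matrices and tensors. We set $\|u\|_{C^3}=\max_{0\le i\le3}\sup|\nabla^iu|$ and $\mu(u)=\int u\,d\mu$. The symbol $\lesssim$ hides absolute constants. The empirical measure of $\mathbf x=(x_1,\dots,x_N)$ is $\mu_{\mathbf x}$, so $\mu_{\mathbf 0}$ is the Dirac mass at the origin. We abbreviate
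$$g=\nabla_\mu F,\qquad M=\nabla\nabla_\mu F,\qquad k=\nabla_\mu^2F.$$

**Definition 2.1 (Lipschitz Wasserstein Hessian).** We write $F\in\mathcal F_d(C,L)$ if $g,M,k$ are continuous, $M$ is symmetric, $k(\mu,x,y)^\top=k(\mu,y,x)$, and the following conditions hold.

(a) The usual chain rules are valid (see [5, Chapter 5]). For square-integrable random vectors $X,Z$, put $X_t=X+tZ$ and $\mu_t=\mathrm{Law}(X_t)$. With primes denoting an independent copy,
$$\frac d{dt}F(\mu_t)=\mathbb E\langle g(\mu_t,X_t),Z\rangle,\qquad \frac d{dt}g(\mu_t,X_t)=M(\mu_t,X_t)Z+\mathbb E'[k(\mu_t,X_t,X_t')Z'].\tag{2}$$

(b) We have $|M|\le C$ and $|k|\le C$ everywhere. Both maps are $L$-Lipschitz in each argument, with the distance $W_2$ on measures.

The class contains, for suitable $C$ and $L$, every pair energy
$$F(\mu)=\int V\,d\mu+\frac12\iint W\,d\mu\,d\mu\tag{3}$$
with $W$ symmetric and with bounded second and third derivatives of $V$ and $W$. In this case $g=\nabla V_\mu$ and $M=\nabla^2V_\mu$, where $V_\mu=V+\int W(\cdot,y)\,d\mu(y)$. The regularized Coulomb discrepancy in the experiments of [9] is of this form.

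### 2.2. Second-order stationarity

The Hessian acts on $L^2_\mu$ by $\mathrm H_\mu v=M(\mu,\cdot)v+\int k(\mu,\cdot,y)v(y)\,d\mu(y)$.

**Definition 2.2.** A measure $\mu$ is *$(\varepsilon,\delta)$-stationary* if $\|g(\mu,\cdot)\|_{L^2_\mu}\le\varepsilon$ and
$$\frac{d^2}{dt^2}\Big|_{t=0}F(\mathrm{Law}(X+tZ))\ge-\delta\,\mathbb E|Z|^2$$
for every square-integrable pair $(X,Z)$ with $X\sim\mu$.

**Lemma 2.3.** *Let $F\in\mathcal F_d(C,L)$.*

1. *The curvature condition holds if and only if $\mathrm H_\mu\succeq-\delta$ and $M(\mu,x)\succeq-\delta$ for all $x\in\operatorname{supp}\mu$.*
2. *If $\mu$ has no atoms, it is equivalent to $\mathrm H_\mu\succeq-\delta$ alone.*
3. *If $\mu$ is $(\varepsilon,\delta)$-stationary, its convolution with the uniform law on a centered ball of radius $r$ is $(\varepsilon+2Cr,\delta+5Lr)$-stationary.*

Up to an arbitrarily small change of tolerances, the task is thus to find an absolutely continuous measure with small gradient and $\mathrm H_\mu\succeq-\delta$. Where (1) holds, our criterion agrees with the criterion $\mathrm K_\mu\succeq-\delta$ of [9, 10, 14], up to adding $R_F\varepsilon$ to $\delta$. Without (1) the full Hessian is needed: a potential energy has $\mathrm K_\mu=0$ even at a maximizer.

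### 2.3. Particle algorithms

A *$P$-particle algorithm* works in rounds. In each round it picks at most $P$ points of $\mathbb R^d$, as a measurable function of earlier answers and a random seed. It then receives
$$F(\mu),\qquad g(\mu,x),\qquad M(\mu,x),\qquad k(\mu,x,y)$$
for all points $x,y$ picked so far and for *all* probability measures $\mu$ on those points. At the end it outputs any measure in $\mathcal P_2(\mathbb R^d)$. Computation between rounds is free. The model covers transport steps, noise, splitting, birth–death moves and reweighting.

## 3. Particle cubic Newton

### 3.1. From particles to measures

Define $f_N(\mathbf x)=NF(\mu_{\mathbf x})$ on $\mathbb R^{Nd}$.

**Proposition 3.1 (Stationarity transfer).** *Let $F\in\mathcal F_d(C,L)$. Then $\nabla^2f_N$ is $5L$-Lipschitz. If*
$$N\ge2C/\delta,\qquad|\nabla f_N(\mathbf x)|\le\sqrt N\varepsilon,\qquad\nabla^2f_N(\mathbf x)\succeq-\delta/2,$$
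*then $\mu_{\mathbf x}$ is $(\varepsilon,\delta)$-stationary.*

Any Euclidean saddle escape method can therefore be run on $f_N$. We use the method of Nesterov and Polyak [12].

### 3.2. Update and stopping

Take $N=\lceil2C/\delta\rceil$ and any initial configuration $\mathbf x^0$. One round computes
$$\mathbf s\in\operatorname*{argmin}_{\mathbf s}\Big\{\langle\nabla f_N(\mathbf x),\mathbf s\rangle+\tfrac12\langle\nabla^2f_N(\mathbf x)\mathbf s,\mathbf s\rangle+\tfrac{5L}6|\mathbf s|^3\Big\},\qquad\mathbf x\leftarrow\mathbf x+\mathbf s.\tag{4}$$
The method returns $\mu_{\mathbf x}$ after the first update with
$$|\mathbf s|\le s_*:=\min\Big\{\Big(\frac{\sqrt N\varepsilon}{5L}\Big)^{1/2},\frac\delta{15L}\Big\}.$$

## 4. Theoretical guarantees

Throughout,
$$\mathcal T=\Delta\big(CL^2\delta^{-4}+(C/\delta)^{1/4}L^{1/2}\varepsilon^{-3/2}\big).$$

### 4.1. Upper bound and number of particles

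**Theorem 4.1 (Upper bound).** *Let $F\in\mathcal F_d(C,L)$, $\varepsilon>0$, $0<\delta\le C$, and $F(\mu_{\mathbf x^0})-\inf F\le\Delta$. Method (4) stops after $\lesssim1+\mathcal T$ rounds. Its output $\widehat\mu$ is $(\varepsilon,\delta)$-stationary and satisfies $F(\widehat\mu)\le F(\mu_{\mathbf x^0})$.*

In particular, if all $(\varepsilon,\delta)$-stationary measures in the initial sublevel set are close to global minimizers, then so is $\widehat\mu$.

**Proposition 4.2 (Number of particles).** *If $d\ge C/\delta$, there is a bounded $F\in\mathcal F_d(C,L)$ such that, for every $\varepsilon$, each $(\varepsilon,\delta)$-stationary measure has at least $C/\delta$ points in its support.*

### 4.2. A matching lower bound

**Theorem 4.3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L^2\Delta\ge C^3$, $0<\delta\le cC$, $\varepsilon>0$ and $P\ge1$. Let $d\ge d_0\log(2P)$, where $d_0$ depends only on $C,L,\Delta,\varepsilon,\delta$. Then there is a distribution on linearly convex functionals $F\in\mathcal F_d(C,L)$ with $F(\mu_{\mathbf 0})-\inf F\le\Delta$, under which every $P$-particle algorithm using at most $c\mathcal T$ rounds outputs an $(\varepsilon,\delta)$-stationary measure with probability at most $1/10$.*

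**Proof overview.** Normalize $C$ and $\Delta$ to be of order one, and put $R=1/\delta$. We start from a hard Euclidean function $f(x)$ with gap $R$ and add one coordinate $y$. Only particles with $|y|\gtrsim R$ feel the negative values of $f$. A convex penalty on the mean of $|y|$ keeps the total gap of order one.

The potential is concave in $y$ at intermediate distances, so a stationary measure has no mass there. Mass near $y=0$ is also unstable unless the mean of $|y|$ is large enough. Every stationary measure therefore has mass $\gtrsim1/R$ far away, at approximate second-order stationary points of $f$. This reduction (Proposition B.1) treats $f$ as a black box and is a converse to Proposition 3.1.

**Remark 4.4 (Comparison with the Euclidean rate).** Fix $C,L,\Delta$ as in Theorem 4.3. For $\varepsilon\ge\delta^{5/2}$, which includes the balanced choice $\varepsilon=\delta^2$, the optimal number of rounds is $\Theta(\delta^{-4})$. Smoothness alone therefore cannot give a particle method the $\delta^{-3}$ dependence of [9, 10]. Some structural hypothesis such as (1) is necessary.

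### 4.3. Bounded pair energies

The potential used for Theorem 4.3 has depth of order $1/\delta$. The exponent four does not depend on this feature.

**Theorem 4.5 (Bounded interactions).** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le c$, $0<\varepsilon\le\delta^2$, $P\ge1$, $D>0$, and $d\ge d_0(\delta,D)\log(2P)$. There is a distribution on pair energies (3) with $\|V\|_{C^3}\le1$ and $\|W\|_{C^3}\le1$ for which the following holds. Every $P$-particle algorithm whose points and output lie in the centered ball of radius $D$, and which uses at most*
$$c\,\delta^{-4}\log^{-12}(1/\delta)$$
*rounds, outputs an $(\varepsilon,\delta)$-stationary measure with probability at most $1/10$.*

These energies lie in $\mathcal F_d(2,2)$ and have oscillation at most $3$. Started at the origin, method (4) stays in a ball of radius independent of $d$. It is thus optimal on this class, up to logarithms, for $\delta^{5/2}\le\varepsilon\le\delta^2$.

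**Proof overview.** Let $N$ be about $1/\delta$. Each particle carries one of $N$ labels, and repulsion forces every label to have mass of order $1/N$. Each particle must also pass through $N$ levels. At every level, every label has its own chain of length $N^2$ and depth about $1/N$. A chain is opened, and its first direction revealed, by the mean field of the preceding label once that label has finished. The $N^2$ chains must then be traversed in sequence, which takes $N^4$ rounds, although no single particle descends by more than a constant.

## 5. Conclusion

For bounded Lipschitz Wasserstein Hessians, $O(C/\delta)$ particles suffice for second-order stationarity, and cubic Newton on these particles is optimal in the regime of Theorem 4.3. The gap to the Euclidean rate comes from negative curvature carried by small amounts of mass.

Our lower bounds are high-dimensional and concern finitely many evaluation points per round. They do not cover oracles that return an entire gradient field. Our class bounds the Hessian kernel pointwise, whereas [9, 10] use a Hilbert–Schmidt bound, so it does not contain theirs. It remains open whether Theorem 4.5 holds without logarithms or for positive definite kernels.

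## Appendix A. Auxiliary results

This appendix proves the statements of Sections 2 and 3 and prepares three tools for the lower bounds.

### A.1. Stationarity and particle calculus

*Proof of Lemma 2.3.* Write $Z=v(X)+Y$ with $\mathbb E[Y|X]=0$. By (2), the second derivative in Definition 2.2 equals
$$\mathbb E\langle M(\mu,X)Z,Z\rangle+\mathbb E\langle k(\mu,X,X')Z',Z\rangle=\langle\mathrm H_\mu v,v\rangle_{L^2_\mu}+\mathbb E\langle M(\mu,X)Y,Y\rangle.\tag{5}$$
Since $\mathbb E|Z|^2=\|v\|_{L^2_\mu}^2+\mathbb E|Y|^2$, the conditions in part 1 are sufficient. For necessity, first take $Y=0$. Then take $v=0$ and $Y=\pm e\mathbf 1_A(X)$, where the sign is independent and uniform, $e$ is a unit vector, and $A$ is a ball shrinking to a point of the support.

For part 2, test $\mathrm H_\mu$ on $e\mathbf 1_A/\sqrt{\mu(A)}$. The kernel contributes at most $C\mu(A)\to0$.

For part 3, let $\tilde X$ be $X$ plus the uniform noise, so that $|\tilde X-X|\le r$. By (2), the gradient changes pointwise by at most $2Cr$. For $Z=v(\tilde X)$, the left side of (5) changes by at most $(2Lr+3Lr)\mathbb E|Z|^2$. Part 2 finishes the proof. ∎

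*Proof of Proposition 3.1.* Apply (2) on the uniform probability space $\{1,\dots,N\}$:
$$\nabla_if_N=g(\mu_{\mathbf x},x_i),\qquad\nabla^2_{ij}f_N=\mathbf 1_{i=j}M(\mu_{\mathbf x},x_i)+N^{-1}k(\mu_{\mathbf x},x_i,x_j).$$
A displacement $\mathbf s$ moves each particle, and the measure in $W_2$, by at most $|\mathbf s|$. The $M$ part of the Hessian therefore changes by at most $2L|\mathbf s|$. Each matrix $k(\mu_{\mathbf x},x_i,x_j)$ changes by at most $3L|\mathbf s|$. Because of the factor $N^{-1}$, the same bound holds for the whole $k$ part. This proves the Lipschitz estimate.

Next, $|\nabla f_N|^2=N\|g\|^2_{L^2_{\mu_{\mathbf x}}}$. Testing the Hessian on $(v(x_i))_i$ gives $\mathrm H_{\mu_{\mathbf x}}\succeq-\delta/2$. Its $i$-th diagonal block gives $M(\mu_{\mathbf x},x_i)\succeq-\delta/2-C/N\succeq-\delta$. Now apply Lemma 2.3. ∎

### A.2. A chain with negative curvature

Fix smooth even functions $\omega,\Phi,B$ on $\mathbb R$, constant on $[3,\infty)$, as follows.

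- $\omega=0$ on $[0,1]$ and $\omega=\pi/2$ on $[2,\infty)$. We put $\Psi=\sin^2\omega$.
- $\Phi(s)=s^2/2$ on $[0,2]$, and $0\le\Phi\le3$.
- $B=0$ on $[0,\frac12]$, $B''\le0$ on $[0,2]$, and $B''\le-1-24\|\Psi''\|_\infty$ on $[1,2]$.

For positive scales $r_1,\dots,r_J$ with $r_1=r_J=1$ and $r_t\le2r_{t-1}$, define
$$G(\xi)=\sum_{t=1}^Jr_t^2B(\xi_t/r_t)-\sum_{t=2}^Jr_t^2\,\Psi(\xi_{t-1}/r_{t-1})\,\Phi(\xi_t/r_t).$$
The $i$-th derivatives of the $t$-th summands are $\lesssim r_t^{2-i}$, and each coordinate occurs in at most three summands. Hence
$$|G|+|\nabla G|^2\lesssim\sum_tr_t^2,\qquad|\nabla^2G|\lesssim1,\qquad|\nabla^3G|\lesssim1/\min_tr_t.\tag{6}$$

**Lemma A.1.** *Let $\alpha\ge1$, $0\le\beta\le24$, and $\Gamma(\xi)=G(\xi)-\alpha\Phi(\xi_1)-\beta\Psi(\xi_J)$. If $|\xi_J|\le2$, then $\partial_t^2\Gamma(\xi)\le-1$ for some $t$.*

*Proof.* Take the first $t$ with $|\xi_t|\le2r_t$, and put $s=\xi_t/r_t$. Then
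$$\partial_t^2\Gamma=B''(s)-a-b\Psi''(s).$$
Here $a=\alpha$ if $t=1$, and $a=1$ otherwise. Also $b=\beta$ if $t=J$, and otherwise $b=(r_{t+1}/r_t)^2\Phi(\xi_{t+1}/r_{t+1})\in[0,12]$. The choice of $B$ gives $B''(s)-b\Psi''(s)\le0$. ∎

### A.3. Hiding a chain

Let $F_U$ be a family of functionals indexed by matrices $U=(u_1,\dots,u_T)\in\mathbb R^{d'\times T}$, with $d'>T$. Let $U_t$ be $U$ with the columns after the $t$-th set to zero. Fix $\sigma>0$ and a continuous map $\pi:\mathbb R^d\to\mathbb R^{d'}$, and define the increasing sequence of open sets
$$O_t=\{w:|\langle u_s,\pi(w)\rangle|<\sigma\text{ for all }s\ge t\}.$$

**Lemma A.2.** *Assume the following for every $U$ with orthonormal columns.*

- *(H1) If all picked points lie in $O_t$, then $F_U$ and $F_{U_t}$ give the same answers.*
- *(H2) Every $(\varepsilon,\delta)$-stationary measure of $F_U$ gives mass at least $m_0>0$ to the complement of $O_T$.*

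*Consider a $P$-particle algorithm with fewer than $T$ rounds, such that $|\pi|\le D$ on its points and on the support of its output. For a uniformly random orthonormal $U$, it succeeds with probability at most*
$$2\,(PT^2+m_0^{-1})\exp\big(-(d'-T)\sigma^2/(2D^2)\big).$$

*Proof.* Simulate the algorithm, answering round $t$ with $F_{U_t}$. The points picked in round $t$ then depend only on the seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $d'-T$. By the spherical cap bound, each such point $w$ satisfies
$$\mathbb P(|\langle u_s,\pi(w)\rangle|\ge\sigma)\le p:=2e^{-(d'-T)\sigma^2/(2D^2)}.$$
Outside an event of probability $PT^2p$, the points of every round $t$ lie in $O_t$. By (H1) and induction, the simulated and true runs then coincide.

The simulated output $\widehat\mu$ depends only on the seed and on $u_1,\dots,u_{T-1}$. Hence $\mathbb E\,\widehat\mu(O_T^c)\le p$. Markov's inequality and (H2) complete the proof. ∎

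### A.4. Dimension-free product weights

For $y\in\mathbb R^n$ and $a\in\{0,1\}^n$, set
$$\theta_a(y)=\prod_{i=1}^n(\sin^2y_i)^{a_i}(\cos^2y_i)^{1-a_i}.$$
These weights sum to one. The next proof writes them as squared amplitudes of a product state, a device familiar from parametrized quantum circuits.

**Lemma A.3.** *If $\|u_a\|_{C^3}\le1$ for all $a$, then $(y,x)\mapsto\sum_a\theta_a(y)u_a(x)$ has $C^3$ norm $\lesssim1$, uniformly in $n$.*

*Proof.* Let $\chi(y)=\bigotimes_i(\cos y_i,\sin y_i)$. For a unit vector $v$, let $\zeta=\sum_i\pm v_i$ with independent uniform signs. Then
$$\langle\chi(y+sv),\chi(y+tv)\rangle=\prod_i\cos((t-s)v_i)=\mathbb E\cos((t-s)\zeta).$$
It follows that $|\partial_v^j\chi|^2=\mathbb E\zeta^{2j}\le15$ for $j\le3$. For numbers $|c_a|\le1$, the function $\sum_ac_a\theta_a=\langle\chi,\operatorname{diag}(c)\chi\rangle$ therefore has $C^3$ norm $\lesssim1$. Apply this with $c_a$ equal to $u_a(x)$ or to its derivatives along unit directions. ∎

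## Appendix B. Proofs of main results

**Proof roadmap.** Section B.1 proves the upper bound and the bound on the number of particles. Section B.2 embeds an arbitrary Euclidean problem in Wasserstein space, and Section B.3 applies the embedding to hidden chains. Section B.4 constructs the bounded pair energy.

### B.1. Upper bound and number of particles

*Proof of Theorem 4.1.* Write $f=f_N$ and $L'=5L$. By [12], a global minimizer in (4) satisfies
$$\nabla f(\mathbf x)+\nabla^2f(\mathbf x)\mathbf s+\tfrac{L'}2|\mathbf s|\mathbf s=0,\qquad\nabla^2f(\mathbf x)\succeq-\tfrac{L'}2|\mathbf s|.$$
Since $\nabla^2f$ is $L'$-Lipschitz, Taylor's formula gives
$$f(\mathbf x+\mathbf s)\le f(\mathbf x)-\tfrac{L'}{12}|\mathbf s|^3,\quad|\nabla f(\mathbf x+\mathbf s)|\le L'|\mathbf s|^2,\quad\nabla^2f(\mathbf x+\mathbf s)\succeq-\tfrac{3L'}2|\mathbf s|.$$
The objective never increases, and Proposition 3.1 applies after a step with $|\mathbf s|\le s_*$. The gap of $f$ is at most $N\Delta$. The number of earlier steps is therefore at most
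$$\frac{12N\Delta}{L's_*^3}\lesssim\Delta\big(NL^2\delta^{-3}+N^{1/4}L^{1/2}\varepsilon^{-3/2}\big)\lesssim\mathcal T,$$
because $N\le3C/\delta$. Each step also has $|\mathbf s|^3\le12N\Delta/L'$, so the total displacement is bounded independently of $d$. ∎

*Proof of Proposition 4.2.* In (3), take $V=0$ and $W(x,y)=C\ell^2e^{-|x-y|^2/(2\ell^2)}$. If $\ell$ is a large multiple of $C/L$, then $F\in\mathcal F_d(C,L)$. Suppose that $\mu$ has fewer than $C/\delta\le d$ support points $x_i$, with weights $w_i$. Choose a unit vector $e$ orthogonal to all differences $x_i-x_j$. At a heaviest atom,
$$\langle M(\mu,x_i)e,e\rangle=-C\sum_jw_je^{-|x_i-x_j|^2/(2\ell^2)}\le-Cw_i<-\delta.$$
By Lemma 2.3, $\mu$ is not stationary. ∎

### B.2. Embedding a Euclidean problem

**Proposition B.1.** *There is an absolute constant $A_0$ with the following property. Let $R,\lambda\ge1$, and let $f\in C^3(\mathbb R^{d-1})$ satisfy*
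$$f(0)=0,\qquad f\ge-R,\qquad|\nabla^2f|\le1,\qquad|\nabla^3f|\le\lambda.$$
*Then there is a linearly convex $F\in\mathcal F_d(A_0,A_0\lambda)$ with $F(\mu_{\mathbf 0})-\inf F\le A_0$ such that:*

1. *the answers at points $(x_i,y_i)\in\mathbb R^{d-1}\times\mathbb R$ depend on $f$ only through $f,\nabla f,\nabla^2f$ at the $x_i$;*
2. *every $(\varepsilon,1/R)$-stationary measure gives mass at least $1/(6R)$ to*
$$\{(x,y):|\nabla f(x)|\le\sqrt{6R}\,\varepsilon,\ \nabla^2f(x)\succeq-1/R\}.$$

*Proof.* **Step 1: construction.** Fix a smooth $\psi$ with $\psi(s)=s$ for $s\le0$, with $0\le\psi'\le1$, and constant on $[1,\infty)$. Put $u=R\psi(f/R)$, so that $u\le f$ and $|u|\le R$. With $A=2+\|\Psi''\|_\infty$, define
$$V(x,y)=f(x)-\big(1-\Psi(y/R)\big)u(x)-AR\,\Phi(y/R).$$
The function $\Psi+A\Phi$ is bounded, Lipschitz, and zero at the origin. So for an absolute constant $A'$,
$$V(x,y)\ge-R(\Psi+A\Phi)(y/R)\ge-A'\min\{|y|,R\}.$$

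Let $\phi(y)=2R+R\psi(|y|/R-2)$ for $|y|\ge1$. On $[-1,1]$, let $\phi$ be a fixed even convex mollification of $|y|$ that equals $|y|$ near $\pm1$. Then $\phi(y)=|y|$ for $1\le|y|\le2R$, and $\phi\le1$ on $[-1,1]$. Moreover $\min\{|y|,R\}\le\phi\le3R$, and the first three derivatives of $\phi$ are $\lesssim1$. Set
$$F(\mu)=\mu(V)+Q(\mu(\phi)),\qquad Q(s)=A'\sqrt{1+(s-2)^2}.$$
This functional is linearly convex and has property 1. With $s=\mu(\phi)$, we have $F(\mu)\ge-A's+A'(s-2)=-2A'$. Also $F(\mu_{\mathbf 0})\le\sqrt5A'$.

**Step 2: regularity.** The derivatives of $u$ vanish where $f>R$. Elsewhere $|\nabla f|^2\le2(f-\inf f)\le4R$. Hence
$$|\nabla u|\lesssim\sqrt R,\qquad|\nabla^2u|\lesssim1,\qquad|\nabla^3u|\lesssim\lambda.$$
Each derivative in $y$ contributes a factor $1/R$, so $|\nabla^2V|\lesssim1$ and $|\nabla^3V|\lesssim\lambda$. If $e$ is the unit vector in the $y$ direction, then
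$$g=\nabla V+Q'(s)\phi'e,\qquad M=\nabla^2V+Q'(s)\phi''ee^\top,\qquad k=Q''(s)\phi'(y)\phi'(y')ee^\top.$$
The functions $Q',Q'',Q'''$ are bounded, and $s$ is Lipschitz in $W_2$ with an absolute constant. Thus $F\in\mathcal F_d(A_0,A_0\lambda)$ for an absolute $A_0$.

**Step 3: stationary measures.** Let $\mu$ be $(\varepsilon,1/R)$-stationary. On $|y|\le2R$ we have
$$\partial_y^2V=\Psi''(y/R)\,u/R^2-A/R\le-2/R.$$
By Lemma 2.3, every support point in this region satisfies $Q'(s)\phi''(y)>0$. This excludes $1\le|y|\le2R$, where $\phi''=0$.

Let $m=\mu(|y|>2R)$. If $m<1$, some support point has $|y|<1$. There $\phi''\ge0$, so $Q'(s)>0$, which means $s>2$. Since $s\le1+3Rm$, we get $m\ge1/(3R)$. This bound also holds if $m=1$.

On $|y|>2R$, the $x$ components of $g$ and $M$ are $\nabla f$ and $\nabla^2f$. By Markov's inequality, the set $\{|g|>\sqrt{6R}\,\varepsilon\}$ has mass at most $1/(6R)$. This proves property 2. ∎

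### B.3. Proof of Theorem 4.3

**Step 1: scaling.** Multiplying $F$ by $a$ and dilating space by $\ell$ transforms the parameters as
$$(C,L,\Delta,\varepsilon,\delta)\mapsto(aC/\ell^2,\ aL/\ell^3,\ a\Delta,\ a\varepsilon/\ell,\ a\delta/\ell^2).$$
This preserves $\mathcal T$, $\delta/C$ and $L^2\Delta/C^3$. We may thus assume $C=\Delta=A_0$ and $L=A_0\lambda$ with $\lambda\ge1$. Set
$$R=1/\delta,\qquad\varepsilon'=\sqrt{6R}\,\varepsilon,\qquad\tau=\min\{4/R,\sqrt{\lambda\varepsilon'}\}.$$

**Step 2: two Euclidean chains.** We use a smooth function $\Gamma$ on $\mathbb R^T$, with $T$ chosen below.

- If $\tau=4/R$, take $\Gamma$ from Lemma A.1, with $J=T$, all $r_t=1$, $\alpha=1$ and $\beta=0$. Whenever $|\xi_T|<1$, some $t$ has $\partial_t^2\Gamma(\xi)\le-1$.
- Otherwise take the function $\bar f_T$ of [4, Lemmas 2 and 3]. Whenever $|\xi_T|<1$, some $t$ has $|\xi_t|<1$ and $|\partial_t\Gamma(\xi)|>1$.

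Both functions satisfy the following bounds, by (6) in the first case and by [4] in the second:
$$\Gamma(0)-\inf\Gamma\lesssim T,\qquad|\nabla\Gamma|\lesssim\sqrt T,\qquad|\nabla^2\Gamma|+|\nabla^3\Gamma|\lesssim1.$$
Both are also chains: on the set where $|\xi_s|<\frac12$ for all $s\ge t$, they do not depend on $\xi_{t+1},\dots,\xi_T$.

**Step 3: rotation.** As in [4], we combine a bounded projection with a quadratic term. Let $\pi(x)=(1-\Psi(|x|/D))x$. This map is the identity for $|x|\le D$. It satisfies $|\pi|\le2D$ and $|\nabla^i\pi|\lesssim D^{1-i}$ for $1\le i\le3$. Define
$$f_U(x)=\tau r^2\big[\Gamma(U^\top\pi(x)/r)-\Gamma(0)\big]+\frac\tau4|x|^2.$$
Take $D$ large in terms of $\tau,r,T,\varepsilon'$. For orthonormal $U$ we then have $|\nabla f_U|>\varepsilon'$ on $|x|\ge D$, and, for an absolute constant $A_1\ge2$,
$$f_U\ge-A_1\tau r^2T,\qquad|\nabla^2f_U|\le A_1\tau,\qquad|\nabla^3f_U|\le A_1\tau/r.$$
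Choose $r=A_1\tau/\lambda$ and $T=\lfloor R/(A_1\tau r^2)\rfloor$. For small $c$ we have $A_1\tau\le1$, so Proposition B.1 yields a functional $F_U$. Moreover,
$$T-1\gtrsim R\lambda^2\tau^{-3}\gtrsim\lambda^2\delta^{-4}+\lambda^{1/2}\delta^{-1/4}\varepsilon^{-3/2}\gtrsim\mathcal T.$$

**Step 4: conclusion.** Suppose that $|x|<D$ and $|\langle u_T,x\rangle|<r$. In the first case of Step 2, some $t$ satisfies
$$\langle\nabla^2f_U(x)u_t,u_t\rangle\le-\tau+\tau/2<-1/R.$$
In the second case, some $t$ satisfies
$$|\langle\nabla f_U(x),u_t\rangle|>\tau r-\tau r/2=A_1\varepsilon'/2\ge\varepsilon'.$$
So every point of the set in Proposition B.1(2) has $|\langle u_T,\pi(x)\rangle|\ge r$. This is (H2), with $\sigma=r/2$ and $m_0=1/(6R)$. The chain property and Proposition B.1(1) give (H1). None of $T,\sigma,D,m_0$ depends on $d$ or $P$. Lemma A.2, with radius $2D$, therefore proves the theorem. ∎

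### B.4. Proof of Theorem 4.5

**Step 1: construction.** Let $c_0$ be a small absolute constant and $A$ a large one, both fixed below. For large $n$, set
$$N=2^n,\quad J=N^2,\quad\kappa=\frac{c_0}n,\quad h=\frac\kappa{4N},\quad\gamma=\frac{\kappa h}n.$$
Let $G$ be the chain of Section A.2 with $r_1=1$ and $r_t=\max\{1/N,2^{t-J}\}$ for $2\le t\le J$. Then $\sum_tr_t^2\le4$. By (6), $|G|\lesssim1$ and $\|hG\|_{C^3}\lesssim1$.

Order the $N$ *labels* $a\in\{0,1\}^n$ in any way, and call the last one $a^*$. A *task* is a pair $j=(\ell,a)$ with $1\le\ell\le N$. We number the tasks $1,\dots,J$ lexicographically. A particle has coordinates $y\in\mathbb R^n$, $z\in\mathbb R^N$, and $x^j\in\mathbb R^J$ for each task $j$.

Put $p_i=\sin^2y_i$, and let $\theta_a(y)$ be as in Section A.4. Define level weights, similar to the smoothed progress indicators of [2], by
$$\Lambda_\ell(z)=\Psi(z_\ell)\prod_{i>\ell}(1-\Psi(z_i)),\qquad0\le\ell\le N,$$
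where the first factor is omitted for $\ell=0$. They sum to one. For $j=(\ell,a)$, define an entry function and a completion signal:
$$E_j=\theta_a\big[\Lambda_{\ell-1}\Phi(z_\ell)+\Lambda_\ell\Phi(x_1^j)\big],\qquad S_j=\theta_a\Big[\Lambda_\ell\Psi(x^j_J)+\sum_{i>\ell}\Lambda_i\Big].$$
Set $S_0=\theta_{a^*}$ and $E_{J+1}=0$. The energy is
$$F(\mu)=\mu(V)+\frac12\sum_a\mu(\theta_a)^2-\kappa\sum_{j=1}^J\mu(S_{j-1})\mu(E_j),$$
$$V=h\sum_{i=1}^np_i(1-p_i)+Ah\sum_{\ell=1}^NB(z_\ell)+h\sum_{j=(\ell,a)}\theta_a\Lambda_\ell G(x^j).$$
It has the form (3), with
$$W=\sum_a\theta_a\otimes\theta_a-\kappa\sum_j(S_{j-1}\otimes E_j+E_j\otimes S_{j-1}).$$

In Steps 2–5, $\mu$ is a $(\gamma^2,\gamma)$-stationary measure, and implied constants do not depend on $c_0$ or $A$. By Lemma 2.3, $\nabla^2V_\mu\succeq-\gamma$ on $\operatorname{supp}\mu$.

**Step 2: the mean field.** Let $m_a=\mu(\theta_a)$ and $\bar m=\max_am_a\ge1/N$. Collecting terms,
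$$V_\mu=h\sum_ip_i(1-p_i)+Ah\sum_\ell B(z_\ell)+\sum_a\theta_a(y)\big(m_a+e_a(z,x)\big).$$
Here $e_a=\sum_{\ell=0}^N\Lambda_\ell e_{a,\ell}-\kappa\mu(E_1)\mathbf 1_{a=a^*}$, and for $j=(\ell,a)$,
$$\begin{aligned}e_{a,\ell}={}&hG(x^j)-\kappa\mu(S_{j-1})\Phi(x_1^j)-\kappa\mu(E_{j+1})\Psi(x_J^j)\\&-\kappa\mu(S_{(\ell+1,a)-1})\Phi(z_{\ell+1})-\kappa\sum_{1\le i<\ell}\mu(E_{(i,a)+1}).\end{aligned}\tag{7}$$
The first line is absent for $\ell=0$, and the term with $z_{\ell+1}$ is absent for $\ell=N$.

We have $h\le\kappa\bar m$ and $0\le\mu(S_j)\le\bar m$. The successors of the tasks with label $a$ all share one label, and $\sum_\ell\mu(E_{(\ell,b)})\le6\bar m$ for every label $b$. Finally, $\sum_\ell|\partial_{z_i}^q\Lambda_\ell|\le2\|\Psi^{(q)}\|_\infty$ for $q=1,2$. Hence
$$|e_a|+|\partial_{z_i}^2e_a|\lesssim\kappa\bar m\qquad\text{for all }a,i.\tag{8}$$

**Step 3: every label is occupied.** Call a support point *good* if $|\nabla V_\mu|\le\gamma^{5/4}$ there. The other points have total mass at most $\gamma^{3/2}\le\kappa\bar m$.

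Fix a good point and an index $i$. As a function of $y_i$, the field $V_\mu$ equals $bp_i+hp_i(1-p_i)$ plus a constant, where $b$ does not depend on $y_i$. Put $s=\sin2y_i$, $\varrho=\cos2y_i$ and $q=b+h\varrho$. Then
$$\partial_{y_i}V_\mu=sq,\qquad\partial_{y_i}^2V_\mu=2\varrho q-2hs^2\ge-\gamma.\tag{9}$$
If $hs^2>\gamma$, then $|q|>hs^2/2$, and so
$$\gamma^{5/4}\ge|sq|>\tfrac12\gamma\sqrt{\gamma/h}=\gamma\sqrt{c_0}/(2n).$$
This is false for large $n$, because $\gamma\le2^{-n}$. Thus $s^2\le\gamma/h=\kappa/n$, and $\min\{p_i,1-p_i\}\le s^2/2\le\kappa/n$.

Rounding $(p_i)_i$ therefore assigns a label $a$ to each good point. At that point $\theta_a\ge1-\kappa$, while $\theta_{a'}\le(\kappa/n)^t$ if $a'$ is at Hamming distance $t$ from $a$. Let $m_a^*$ be the mass of the good points with label $a$. Then $m_a^*\le m_a/(1-\kappa)\le2\bar m$, and consequently
$$m_a\le m_a^*+2\bar m\big[(1+\kappa/n)^n-1\big]+\kappa\bar m\le m_a^*+O(\kappa\bar m).\tag{10}$$

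Suppose that $m_a\ge\bar m/2$. By (10), there is a good point with label $a$. At this point (9) gives $\varrho b\ge-2h$, and we also have $(-1)^{a_i}\varrho\ge\frac12$. Hence $(-1)^{a_i}b\ge-4h$.

The number $(-1)^{a_i}b$ is the change in $m_\bullet+e_\bullet$ when bit $i$ goes from $a_i$ to $1-a_i$, averaged over the other bits with their product weights. Those bits agree with $a$ with weight at least $1-\kappa$. By (8), the label $a'$ obtained from $a$ by flipping bit $i$ therefore satisfies
$$m_{a'}\ge m_a-O(\kappa\bar m).$$
Every label is at most $n$ flips away from one with $m_a=\bar m$, and $n\kappa=c_0$. For small $c_0$, induction gives $m_a\ge\frac34\bar m$ for all $a$. Together with (10) and $\sum_am_a=1$, this yields
$$\bar m\le\frac2N,\qquad m_a^*\ge\frac1{2N}\quad\text{for all }a.\tag{11}$$

**Step 4: every particle has a level.** By (8) and (11), $\partial_{z_i}^2V_\mu\le AhB''(z_i)+O(h)$. Fix $A$ so large that this is at most $-h<-\gamma$ whenever $1\le|z_i|\le2$. Then every support point has $|z_i|<1$ or $|z_i|>2$ for each $i$.

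Define the *level* of a support point as the largest $i$ with $|z_i|>2$, or $0$ if there is none. Near a support point of level $\ell$, we have $\Lambda_\ell=1$ and all other level weights vanish.

**Step 5: all tasks are completed.** We prove the following claim by induction on $j=(\ell,a)$.

> Every good point with label $a$ either has level greater than $\ell$, or has level $\ell$ and $|x_J^j|>2$.

By (11), the claim for $j$ implies $\mu(S_j)\ge(1-\kappa)m_a^*\ge1/(4N)$, that is, $\kappa\mu(S_j)\ge h$. The inequality $\kappa\mu(S_0)\ge h$ follows from (11) directly.

Assume the claim for all earlier tasks, and take a good point with label $a$. Its level is at least $\ell-1$. This is trivial for $\ell=1$, and follows from task $(\ell-1,a)$ otherwise.

If its level is $\ell-1$, then $|z_\ell|<1$. Locally, $V_\mu$ depends on $z_\ell$ only through $AhB(z_\ell)$ and the nonpositive multiples of $\Phi(z_\ell)$ in (7). Hence
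$$\partial_{z_\ell}^2V_\mu\le-\kappa\mu(S_{j-1})\theta_a\le-h/2<-\gamma,$$
which is impossible.

If its level is $\ell$, then by (7) the dependence of $V_\mu$ on $x^j$ is
$$h\theta_a\big[G(x^j)-\alpha\Phi(x_1^j)-\beta\Psi(x_J^j)\big],$$
where $\alpha=\kappa\mu(S_{j-1})/h\ge1$ and $0\le\beta=4N\mu(E_{j+1})\le12N\bar m\le24$. Since $h\theta_a>\gamma$, Lemma A.1 forces $|x_J^j|>2$. This proves the claim.

No level exceeds $N$, so the last task gives
$$\mu(|x_J^J|>2)\ge1/(2N).\tag{12}$$

**Step 6: regularity.** The weight $\Lambda_\ell$ is the sum of $\theta_b(\omega(z_1),\dots,\omega(z_N))$ over the strings $b\in\{0,1\}^N$ whose last one is at position $\ell$, with the zero string for $\ell=0$. The coordinatewise map $\omega$ has derivatives of orders one to three bounded independently of $N$. Lemma A.3 therefore bounds the last sum in $V$ in $C^3$. The other two sums are bounded because $hN\le1$.

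Expand $W$ in the products $\theta_a\Lambda_\ell\otimes\theta_{a'}\Lambda_{\ell'}$. Each weight $\theta_a\Lambda_\ell$ occurs in at most two entry functions. So each coefficient is a sum of at most five terms, each a bounded constant times at most two factors $\Phi$ or $\Psi$ of single coordinates. Lemma A.3 applies again. Thus $\|V\|_{C^3},\|W\|_{C^3}\le A_2$ for an absolute constant $A_2\ge1$.

**Step 7: hiding.** List the $T=N+N^4$ coordinates other than $y$ level by level. At level $\ell$, put $z_\ell$ first, followed by the blocks $x^{(\ell,a)}$ in label order. The last coordinate is $x_J^J$. Define $F_U$ on particles $(y,v)\in\mathbb R^n\times\mathbb R^{d-n}$ by substituting $U^\top v$ for this list. Take $\pi(y,v)=v$ and $\sigma=1/(2N)$.

We check (H1). On $O_t$, every factor $B$ or $\Psi$ of a coordinate in position at least $t$ vanishes. A coordinate in position $s>t$ can otherwise enter only through $\Phi$. In each such occurrence, $\Phi$ is multiplied by a factor that vanishes on $O_t$:

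- Inside $G$, the factor is $\Psi$ of the coordinate in position $s-1$.
- For $\Phi(x_1^j)$ with $j$ the first task of level $\ell$, the factor is $\Lambda_\ell$. It contains $\Psi(z_\ell)$, and $z_\ell$ is in position $s-1$.
- For any other $\Phi(x_1^j)$, and for $\Phi(z_\ell)$ in $E_j$, the factor is $S_{j-1}$ at the other particle. Every term of $S_{j-1}$ contains $\Psi$ of a coordinate in position at least $s-1$.

The potentials and kernels of $F_U$ and $F_{U_t}$ therefore agree on the open sets $O_t$ and $O_t\times O_t$. This proves (H1).

**Step 8: conclusion.** Let $n$ be the largest integer with $\gamma=c_0^2/(4n^32^n)\ge A_2\delta$. For small $\delta$, this $n$ is large and $N\gtrsim\delta^{-1}\log^{-3}(1/\delta)$. We use the energies $F_U/A_2$, whose potentials and kernels have $C^3$ norm at most one.

Since $\varepsilon\le\delta^2$, an $(\varepsilon,\delta)$-stationary measure of $F_U/A_2$ is $(\gamma^2,\gamma)$-stationary for $F_U$. As $U$ has orthonormal columns, its image under $(y,v)\mapsto(y,U^\top v)$ is $(\gamma^2,\gamma)$-stationary for $F$. So (12) gives (H2) with $m_0=1/(2N)$. Finally,
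$$T-1\ge N^4\gtrsim\delta^{-4}\log^{-12}(1/\delta),$$
and Lemma A.2 completes the proof. ∎
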